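# Optimal variance reduction for finite-sum matrix games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many component evaluations are needed to solve a zero-sum game whose payoff matrix is an average of $n$ matrices with entries in $[-1,1]$. For accuracy $\epsilon$, the answer is $\min\{(n/\epsilon)^{2/3},\epsilon^{-2}\}$. In particular, the complexity $n+\sqrt n/\epsilon$ of existing variance reduced methods is not optimal for matrix games. The upper bound is attained by a single loop forward-reflected-backward method that predicts each component from its own past evaluations. The method applies to all monotone linear variational inequalities on the simplex. The lower bound holds for every randomized algorithm, already in dimension $\epsilon^{-2/3}$. Both bounds extend to games between a Euclidean ball and a simplex.

**Keywords** Matrix games · Variational inequalities · Variance reduction · Bregman distances · Oracle complexity

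## 1 Introduction

We study the variational inequality (VI)

$$\text{find } z^*\in\operatorname{dom} g:\quad \langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge 0\quad \forall z, \tag{1}$$

where $g$ is a known convex function with domain in the probability simplex $\Delta_d$, and the monotone operator $F=\frac1n\sum_{i=1}^nF_i$ has linear components $F_i(z)=A_iz$. The matrices are not given explicitly. An algorithm may *evaluate* one component at one point of $\mathbb R^d$, and we count these evaluations.

The main example is the matrix game

$$\min_{x\in\Delta_{d_1}}\max_{y\in\Delta_{d_2}}\ \frac1n\sum_{i=1}^n\langle B_ix,y\rangle,\qquad |(B_i)_{jl}|\le L. \tag{2}$$

It takes the form (1) with

$$z=\tfrac12(x,y),\qquad A_i=\begin{bmatrix}0&B_i^\top\\-B_i&0\end{bmatrix},$$

and $g$ the indicator function of $\frac12(\Delta_{d_1}\times\Delta_{d_2})$. An evaluation then returns a pair $(B_ix,B_i^\top y)$. This is the natural cost when, for instance, each $B_i$ is stored on a separate machine.

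Classical deterministic methods solve (2) to accuracy $\epsilon$ with $\tilde O(nL/\epsilon)$ evaluations [13, 14]. Alacaoglu, Malitsky and Cevher [2] obtained the same order for a variance reduced forward-reflected-backward method under mere monotonicity. They asked for an equally general method that also improves the complexity for bilinear games. The benchmark was the bound $\tilde O(n+\sqrt nL/\epsilon)$ of [6], which was then reached for general monotone VIs in [1]. In the Euclidean setting, matching lower bounds are known for linear-span methods [9, 18]. This leaves open how much variance reduction can achieve for the matrix game (2) itself.

**Contributions** We settle this question up to logarithmic factors. We give a method that solves (1) with $\tilde O(n+(nL/\epsilon)^{2/3})$ evaluations (Theorem 3.1). We also prove that every randomized algorithm for (2) needs $\tilde\Omega(\min\{(nL/\epsilon)^{2/3},L^2/\epsilon^2\})$ evaluations (Theorem 4.1). Stochastic mirror descent attains the second term of the minimum, so the complexity of (2) is

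$$\tilde\Theta\Big(\min\Big\{\Big(\frac{nL}{\epsilon}\Big)^{2/3},\ \frac{L^2}{\epsilon^2}\Big\}\Big). \tag{3}$$

Throughout, a tilde hides powers of $\log(dL/\epsilon)$.

### 1.1 Related works

The variance reduced methods of [1, 2, 6] compare a sampled component with its value at one reference point. They do not try to learn the component. We stress that [6] also bounds the arithmetic cost of solving explicitly given games. Our results concern evaluations and do not improve that running time.

The closest upper bounds are for a single matrix. Karmarkar, O'Carroll and Sidford broke the $1/\epsilon$ barrier in [10] and reached $\tilde O(\epsilon^{-2/3})$ products in [11]. Three of their ideas are used here. A matrix with bounded entries has bounded Frobenius norm in the local norms of the simplex. A model of such a matrix can be learned from a few products. Regularization toward several earlier points, on dyadic time scales, controls how the local norms change.

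Applied to the average matrix, the method of [11] costs $\tilde O(n(L/\epsilon)^{2/3})$ evaluations. For $n\le L^2/\epsilon^2$, we improve the best previous entry of Table 1 by the factor $\min\{n^{1/3},(L^2/(n\epsilon^2))^{1/6}\}$.

**Table 1** Component evaluations for problem (2), without logarithmic factors

| | Evaluations |
|---|---|
| [2, 13, 14] | $nL/\epsilon$ |
| [15] | $L^2/\epsilon^2$ |
| [1, 6] | $n+\sqrt nL/\epsilon$ |
| [11], applied to the average | $n(L/\epsilon)^{2/3}$ |
| This work, upper bound | $n+(nL/\epsilon)^{2/3}$ |
| This work, lower bound | $\min\{(nL/\epsilon)^{2/3},L^2/\epsilon^2\}$ |

Lower bounds for a single matrix game are due to Kornowski and Shamir [12] for deterministic algorithms and to Wu and Fang [17] for randomized ones. The case $n=1$ of (3) is therefore not new. Gaussian matrices are standard hard instances for such bounds [5, 7, 17], because the unexplored part of a Gaussian matrix is again Gaussian. That argument does not carry over directly to a sum, whose terms can be explored in different subspaces. Our hard instance is a reweighted sum of independent Gaussian matrices, a close relative of the test problem in [2, Sect. 5].

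### 1.2 Preliminaries and notation

Superscripts denote coordinates, and $\|\cdot\|$ is the Euclidean norm. Maxima, square roots and reciprocals of vectors are taken coordinatewise. For $w\ge0$ we write $\|v\|_w^2=\sum_jw^j(v^j)^2$. On $\Delta_d$, with $d\ge2$, let

$$D(z,u)=\sum_jz^j\log\frac{z^j}{u^j},\qquad H(z,u)=\|\sqrt z-\sqrt u\|.$$

We use the standard inequality $H(z,u)^2\le D(z,u)$. Factoring $z^j-u^j=(\sqrt{z^j}-\sqrt{u^j})(\sqrt{z^j}+\sqrt{u^j})$ and using the Cauchy–Schwarz inequality gives, for positive $w\ge\max\{z,u\}$ and any $v$,

$$\|z-u\|_1\le2H(z,u),\qquad \|z-u\|_{1/w}\le2H(z,u), \tag{4}$$

$$|\langle v,u-z\rangle|\le2\|v\|_zH(z,u)+\|v\|_\infty H(z,u)^2. \tag{5}$$

Accuracy is measured by

$$\operatorname{Gap}(z)=\sup_{u\in\operatorname{dom}g}\ \langle F(u),z-u\rangle+g(z)-g(u),$$

which is nonnegative on $\operatorname{dom}g$. For (2), the duality gap of $(x,y)$ equals $4\operatorname{Gap}(z)$.

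**Assumption 1**

(a) $g$ is proper, lower semicontinuous and convex. Its domain lies in $\Delta_d$ and contains a point with positive coordinates.

(b) $F=\frac1n\sum_iF_i$ is monotone on $\operatorname{dom}g$, and $F_i(z)=A_iz$.

(c) $\frac1n\sum_i(A_i)_{jl}^2\le L^2$ for all $j,l$.

Condition (c) holds whenever each $F_i$ is $L$-Lipschitz from $\ell_1$ to $\ell_\infty$, and it implies $\|F(z)\|_\infty\le L\|z\|_1$. Affine components are also covered: evaluate each $F_i(0)$ once and add $\langle F(0),\cdot\rangle$ to $g$.

## 2 Algorithm

---

**Algorithm 1** Forward-reflected-backward method with learned control variates

1. **Input:** number of iterations $K$, integer $\ell\ge\max\{\log(100d),\log_2(K+1)\}$, step size $\tau=\frac1{16L}$, sampling rate $\lambda=36\ell^{5/2}/\sqrt n$.
2. Set $z_k=w_0=(\frac1d,\dots,\frac1d)$ for $k\le0$. Evaluate every $F_i(z_0)$. Set $\hat F_0=\hat F_{-1}=F(z_0)$ and $S_{1,i}=\operatorname{span}\{z_0\}$.
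3. For $k=1,\dots,K$, perform steps 4–8.
4. $z_k=\operatorname{argmin}_z\big\{\tau g(z)+\tau\langle2\hat F_{k-1}-\hat F_{k-2},z\rangle+\sum_{s=0}^{\ell-1}2^{-s}D(z,z_{k-2^s})\big\}$.
5. $w_k=\max\{w_{k-1},z_k\}$.
6. For each $i$, let $y_{k,i}$ be the projection of $z_k$ onto $S_{k,i}$ in the norm $\|\cdot\|_{1/w_k}$. Set $r_{k,i}=z_k-y_{k,i}$ and $p_{k,i}=\min\{1,\lambda\|r_{k,i}\|_{1/w_k}\}$.
7. Draw independent $\xi_{k,i}\sim\operatorname{Bernoulli}(p_{k,i})$. If $\xi_{k,i}=1$, evaluate $F_i(z_k)$ and set $S_{k+1,i}=S_{k,i}+\operatorname{span}\{z_k\}$. Otherwise set $S_{k+1,i}=S_{k,i}$.
8. $\hat F_k=\frac1n\sum_{i=1}^n\Big[F_i(y_{k,i})+\frac{\xi_{k,i}}{p_{k,i}}\big(F_i(z_k)-F_i(y_{k,i})\big)\Big]$, where $0/0=0$.

---

Step 8 has the usual form of a variance reduced estimator, but each component has its own reference point $y_{k,i}$. This point is a linear combination of points where $F_i$ was already evaluated, so $F_i(y_{k,i})$ needs no new evaluation. The combination is found by least squares, as in Anderson extrapolation [3]. A component is evaluated with probability proportional to the residual.

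If only the term $s=0$ is kept, step 4 is the entropic form of the forward-reflected-backward step [2, 13]. The remaining terms slow the iterates down on all time scales. We will see that they keep the mass of the envelope $w_k$ polylogarithmic.

The entropy has infinite slope at zero, so Assumption 1(a) ensures that every $z_k$ has positive coordinates. For (2), step 4 is an explicit multiplicative update. The other steps take $d\cdot\operatorname{poly}(n,K)$ arithmetic operations in total.

## 3 Convergence analysis

Our first tool is a discrete chaining inequality in the spirit of [8]. It is proved in the appendix.

**Lemma 3.1** *Let $f_a,\dots,f_b$ be real numbers with $b-a+1\le2^\ell$. Then*

$$(f_b-f_a)^2\le4\ell\sum_{s=0}^{\ell-1}2^{-s}\sum_{t=a+2^s}^b(f_t-f_{t-2^s})^2.$$

### 3.1 Pathwise estimates

For the iterates of Algorithm 1, define

$$E_k=\sum_{t=1}^k\sum_{s=0}^{\ell-1}2^{-s}D(z_t,z_{t-2^s}),\qquad v_k=\tau\big(\hat F_k-F(z_k)\big),\qquad z_k^{av}=\frac1k\sum_{t=1}^kz_t.$$

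Thus $E_k$ measures movement and $v_k$ is the scaled noise. Note that $v_0=v_{-1}=0$ and $\ell\ge6$.

**Lemma 3.2** *For $0\le a\le k\le K$,*

$$H(z_k,z_a)^2\le4\ell(E_k-E_a),\qquad \|w_k\|_1\le2+8\ell E_k.$$

*Proof* Apply Lemma 3.1 to $f_t=\sqrt{z_t^j}$ on $[a,k]$, sum over $j$, and use $H^2\le D$. This gives the first inequality. For the second, Lemma 3.1 on $[0,b]$ shows that, for every $b\le k$,

$$z_b^j\le2z_0^j+8\ell\sum_{s=0}^{\ell-1}2^{-s}\sum_{t=1}^k\Big(\sqrt{z_t^j}-\sqrt{z_{t-2^s}^j}\Big)^2.$$

The right-hand side does not depend on $b$, so it bounds $w_k^j$. Now sum over $j$. $\square$

Next we bound the prediction errors. Let $e_{k,i}=r_{k,i}/\|r_{k,i}\|_{1/w_k}$, with $e_{k,i}=0$ if $r_{k,i}=0$. The following lemma says that Bessel's inequality remains valid when the weights increase.

**Lemma 3.3** *For all $a\in\mathbb R^d$, all $i$, and all $k\le K$,*

$$\sum_{t=1}^k\xi_{t,i}\langle a,e_{t,i}\rangle^2\le\|a\|_{w_k}^2.$$

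*Proof* For a subspace $S$, let $\phi(S,w)=\max_{x\in S}\{2\langle a,x\rangle-\|x\|_{1/w}^2\}$. Then $0\le\phi(S,w)\le\|a\|_w^2$, and $\phi$ is nondecreasing in $w$.

If $\xi_{t,i}=1$, then $S_{t+1,i}$ is obtained from $S_{t,i}$ by adding $e_{t,i}$. In the norm $\|\cdot\|_{1/w_t}$, this is a unit vector orthogonal to $S_{t,i}$. Hence, for either value of $\xi_{t,i}$,

$$\phi(S_{t+1,i},w_t)=\phi(S_{t,i},w_t)+\xi_{t,i}\langle a,e_{t,i}\rangle^2\ge\phi(S_{t,i},w_{t-1})+\xi_{t,i}\langle a,e_{t,i}\rangle^2.$$

Summing over $t$ proves the claim. $\square$

The last pathwise estimate bounds the gap and the movement, provided that the noise is small.

**Lemma 3.4** *Let Assumption 1 hold and let $1\le k\le K$. Suppose that for all $b\le k-1$,*

$$\Big\|\sum_{t=1}^bv_t\Big\|_\infty\le\frac1{32},\qquad\Big|\sum_{t=1}^b\langle v_t,z_t\rangle\Big|\le\frac\ell3,\qquad\sum_{t=1}^b\|v_t\|_{z_t}^2\le\frac\ell{16}. \tag{6}$$

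*Then $\tau k\operatorname{Gap}(z_k^{av})+\frac12E_k\le2\ell^2$.*

*Proof* Fix $u\in\operatorname{dom}g$. The optimality condition in step 4 and the three-point identity for $D$ give

$$\begin{aligned}&\tau\langle2\hat F_{t-1}-\hat F_{t-2},z_t-u\rangle+\tau\big(g(z_t)-g(u)\big)\\&\qquad\le\sum_{s=0}^{\ell-1}2^{-s}\big[D(u,z_{t-2^s})-D(u,z_t)-D(z_t,z_{t-2^s})\big].\end{aligned}$$

For each $s$, telescoping shows that $\sum_{t=1}^k[D(u,z_{t-2^s})-D(u,z_t)]\le2^sD(u,z_0)$. Since $D(u,z_0)\le\log d\le\ell$, we obtain

$$\tau\sum_{t=1}^k\big[\langle2\hat F_{t-1}-\hat F_{t-2},z_t-u\rangle+g(z_t)-g(u)\big]+E_k\le\ell^2. \tag{7}$$

Put $q_t=\tau(F(z_t)-F(z_{t-1}))$, so that $q_0=0$ and

$$\tau(2\hat F_{t-1}-\hat F_{t-2})=\tau F(z_t)+(q_{t-1}-q_t)+(2v_{t-1}-v_{t-2}).$$

We bound the contributions of the last two terms to (7). Summation by parts gives

$$\sum_{t=1}^k\langle q_{t-1}-q_t,z_t-u\rangle=-\langle q_k,z_k-u\rangle+\sum_{t=1}^{k-1}\langle q_t,z_{t+1}-z_t\rangle.$$

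By $\|q_t\|_\infty\le\frac1{16}\|z_t-z_{t-1}\|_1$ and (4), the absolute value of this expression is at most

$$\frac14+\frac1{16}\sum_{t=1}^k\|z_t-z_{t-1}\|_1^2\le\frac14+\frac14E_k. \tag{8}$$

The noise contributes

$$2\sum_{t=1}^{k-1}\langle v_t,z_{t+1}-u\rangle-\sum_{t=1}^{k-2}\langle v_t,z_{t+2}-u\rangle.$$

If $z_{t+1}$ and $z_{t+2}$ are replaced by $z_t$, then by (6) the absolute value is at most $\ell+\frac3{32}$. To bound the effect of this replacement, note that (6) implies $\|v_t\|_\infty\le\frac1{16}$. By (5) and Young's inequality,

$$|\langle v_t,z_{t+h}-z_t\rangle|\le16\|v_t\|_{z_t}^2+\tfrac18H(z_{t+h},z_t)^2,\qquad h=1,2.$$

The lags $1$ and $2$ have weights $1$ and $\frac12$ in $E_k$. The replacement therefore costs at most $48\cdot\frac\ell{16}+\frac14E_k$. Combining these bounds with (7) and (8),

$$\tau\sum_{t=1}^k\big[\langle F(z_t),z_t-u\rangle+g(z_t)-g(u)\big]+\frac12E_k\le\ell^2+4\ell+1\le2\ell^2.$$

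Monotonicity lets us replace $F(z_t)$ by $F(u)$. Jensen's inequality and a supremum over $u$ finish the proof. $\square$

### 3.2 Convergence rate and number of evaluations

**Theorem 3.1** *Let Assumption 1 hold. With probability at least $4/5$, Algorithm 1 satisfies*

$$\operatorname{Gap}(z_K^{av})\le\frac{32L\ell^2}{K}$$

*and makes at most $n+810\,\ell^{8/3}(nK)^{2/3}$ component evaluations.*

**Remark 3.1** The step size does not depend on $n$, whereas that of [2] is of order $1/(nL)$. Also, no full evaluation of $F$ is scheduled after the initialization.

**Corollary 3.1** *Let Assumption 1 hold and let $0<\epsilon\le L$. A point $z$ with $\operatorname{Gap}(z)\le\epsilon$ can be found with probability at least $4/5$ using*

$$O\Big(n+\Big(\frac{nL}\epsilon\Big)^{2/3}\log^4\frac{dL}\epsilon\Big)$$

*evaluations.*

*Proof* Take $K=\lceil32L\ell^2/\epsilon\rceil$ with the smallest admissible $\ell$, which is $O(\log(dL/\epsilon))$. Stop the algorithm if it is about to exceed the budget in Theorem 3.1. $\square$

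The proof of the theorem combines three implications. A small envelope gives small noise (Lemma 3.3), small noise gives little movement (Lemma 3.4), and little movement gives a small envelope (Lemma 3.2). A stopping argument turns this cycle into an induction.

*Proof of Theorem 3.1* Let $\mathcal F_k$ be generated by the random draws made before iteration $k$. It determines $z_k$, $w_k$, $e_{k,i}$ and $p_{k,i}$. Put $W=36\ell^3$ and $\chi_k=\mathbf 1\{\|w_k\|_1\le W\}$. The sequence $\chi_k$ is nonincreasing. Define

$$x_{k,i}^j=\chi_k\,\mathbf 1\{p_{k,i}<1\}\,\frac{(A_ie_{k,i})^j}{L\sqrt{nW}},\qquad\sigma=\frac{\tau L\sqrt W}{\lambda\sqrt n}=\frac1{96\ell}.$$

Components with $p_{k,i}\in\{0,1\}$ contribute no noise. For the others, $r_{k,i}=p_{k,i}e_{k,i}/\lambda$. Step 8 therefore gives

$$\chi_kv_k^j=\sigma\sum_{i=1}^n(\xi_{k,i}-p_{k,i})x_{k,i}^j. \tag{9}$$

Let $a_{ij}$ be row $j$ of $A_i$. If $\chi_k=1$, Assumption 1(c) gives $\sum_i\|a_{ij}\|_{w_k}^2\le nL^2W$. By the Cauchy–Schwarz inequality, and by Lemma 3.3 at the last index with $\chi_k=1$,

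$$|x_{k,i}^j|\le1,\qquad\sum_{k,i}\xi_{k,i}(x_{k,i}^j)^2\le1\qquad\text{for every }j. \tag{10}$$

We now verify (6) for the stopped noise $\chi_kv_k$.

For $|y|\le\frac12$ we have $e^{y-y^2}\le1+y$. Hence, for $\xi\sim\operatorname{Bernoulli}(p)$ and $|x|\le1$,

$$\mathbb E\exp\big(\pm\tfrac12(\xi-p)x-\tfrac14\xi x^2\big)\le e^{\mp px/2}(1\pm px/2)\le1.$$

Order the pairs $(k,i)$ lexicographically. For each $j$ and each sign, the products of these exponentials form a nonnegative supermartingale. Apply Ville's inequality and a union bound, and use (9) and (10). With probability at least $1-2de^{-\ell}\ge0.98$,

$$\max_{b\le K}\Big\|\sum_{k=1}^b\chi_kv_k\Big\|_\infty\le\sigma\big(2\ell+\tfrac12\big)\le\frac1{32}.$$

Next, conditional independence in (9) gives

$$\mathbb E\big[\chi_k(v_k^j)^2\mid\mathcal F_k\big]\le\sigma^2\,\mathbb E\Big[\sum_i\xi_{k,i}(x_{k,i}^j)^2\,\Big|\,\mathcal F_k\Big].$$

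All iterates with $\chi_k=1$ are dominated by one envelope of mass at most $W$. So, by (10),

$$\mathbb E\sum_k\chi_k\|v_k\|_{z_k}^2\le\sigma^2\,\mathbb E\sum_j\sum_{k,i}z_k^j\,\xi_{k,i}(x_{k,i}^j)^2\le\sigma^2W=\frac\ell{256}. \tag{11}$$

By Markov's inequality, the third condition in (6) fails with probability at most $\frac1{16}$. The variables $\chi_k\langle v_k,z_k\rangle$ are martingale differences, and $\langle v_k,z_k\rangle^2\le\|v_k\|_{z_k}^2$. By (11) and Doob's maximal inequality, the second condition fails with probability at most $\frac9{256\ell}$.

Thus, on an event $\Omega$ of probability at least $0.91$, the stopped noise satisfies (6) for all $b\le K$. On $\Omega$, suppose that $\chi_t=1$ for all $t<k$. Then Lemma 3.4 applies. Since the gap is nonnegative, $E_k\le4\ell^2$. Lemma 3.2 gives $\|w_k\|_1\le2+32\ell^3\le W$, so $\chi_k=1$. By induction, on $\Omega$ we have

$$E_K\le4\ell^2,\qquad\operatorname{Gap}(z_K^{av})\le\frac{2\ell^2}{\tau K}=\frac{32L\ell^2}K.$$

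It remains to count the evaluations in step 7. Let $\rho=\ell(K\lambda)^{-1/3}$. Call an evaluation *near* if $\|r_{k,i}\|_{1/w_k}\le\rho$, and *far* otherwise. The expected number of near evaluations is at most $nK\lambda\rho=n\ell(K\lambda)^{2/3}$. With probability at least $0.9$, their number is at most ten times this bound.

Consider a far evaluation of $F_i$ at time $k$, and let $a\ge0$ be the time of the previous evaluation of $F_i$. Since $z_a\in S_{k,i}$, inequality (4) and Lemma 3.2 give

$$\rho^2<\|z_k-z_a\|_{1/w_k}^2\le16\ell(E_k-E_a).$$

On $\Omega$, each component therefore has at most $64\ell^3/\rho^2=64\ell(K\lambda)^{2/3}$ far evaluations. With probability at least $4/5$, both events hold, and the total number of evaluations is at most

$$n+74\,n\ell(K\lambda)^{2/3}\le n+810\,\ell^{8/3}(nK)^{2/3}.\qquad\square$$

## 4 Lower bound

In this section, an algorithm may choose its queries and its output as arbitrary measurable functions of the previous answers and a random seed.

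**Theorem 4.1** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $n\ge1$, $0<\epsilon\le\epsilon_0L$ and $\Lambda=\log(L/\epsilon)$. Suppose that an algorithm makes at most $T$ evaluations and, for every game (2) with $d_1,d_2\le(L/\epsilon)^{2/3}$, returns a pair with duality gap at most $\epsilon$ with probability at least $2/3$. Then*

$$T\ge c\min\Big\{\frac{(nL/\epsilon)^{2/3}}{\Lambda^{4/3}},\ \frac{L^2}{\epsilon^2\Lambda^4}\Big\}.$$

**Remark 4.1** If $n\le L^2/\epsilon^2$, then $n\le(nL/\epsilon)^{2/3}$, and Corollary 3.1 matches this bound up to logarithms. For larger $n$, stochastic mirror descent matches it, since its expected duality gap after $T$ evaluations is $O(L\sqrt{\log(d)/T})$ [15]. This proves (3). The hard instances have polynomial dimension, so the factors $\log d$ do not hide a polynomial loss.

We first show that it is hard to locate the kernel of a sum of Gaussian matrices. We then encode that task as a game.

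### 4.1 The kernel of a Gaussian sum

Fix $m\ge2$ and $0<\delta\le\frac1{100}$. Under a measure $\mathbb P$, let $G_0,G_1,\dots,G_n$ be independent $m\times(m+1)$ matrices with independent standard Gaussian entries. Set

$$G=\frac1{\sqrt n}\sum_{i=1}^nG_i,\qquad X=\sqrt{1-\delta}\,G+\sqrt\delta\,G_0.$$

The matrix $X$ is again standard Gaussian. Let $\nu$ be the unit vector in its kernel with $\nu^1>0$, and let $X^+$ be its pseudoinverse. A query $(i,x,y)$ with $1\le i\le n$ returns $(G_ix,G_i^\top y)$. The matrix $G_0$ is never observed.

Let $f(X)\in\mathbb R^{m+1}$ be the vector of signed maximal minors of $X$. It satisfies $Xf(X)=0$ and $\|f(X)\|^2=\det(XX^\top)$. The hard distribution $\mathbb Q$ is given by

$$\frac{d\mathbb Q}{d\mathbb P}=\frac{\|f(X)\|^2}{\mathbb E\|f(X)\|^2}.$$

Expectations without a subscript refer to $\mathbb P$.

**Proposition 4.1** *If a deterministic algorithm makes $T$ queries and outputs a unit vector $\hat x$, then*

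$$\mathbb Q\big(\langle\hat x,\nu\rangle^2\ge\tfrac34\big)^2\le\frac{256\log(1/\delta)}m\Big(1+\frac Tn\Big).$$

The idea is to track how sensitive $f$ is to the unexplored part of $X$. Locating $\nu$ removes a constant fraction of this sensitivity. Since minors are affine in every rank-one direction, a batch of $n$ queries removes only a fraction $\tilde O(1/m)$ of it on average.

For positive semidefinite $S,S'$ and a standard Gaussian matrix $Z$, write $S\otimes S'$ for the covariance of $S^{1/2}ZS'^{1/2}$. Define the sensitivity

$$\mathcal I_X(S,S')=\mathbb E_Z\big\|f'(X)[S^{1/2}ZS'^{1/2}]\big\|^2.$$

It is nonnegative and linear in each argument, and $\mathcal I_X(uu^\top,vv^\top)=\|f'(X)[uv^\top]\|^2$.

**Lemma 4.1** *Let $Y$ be a Gaussian matrix with arbitrary mean and covariance $\Sigma\succeq\frac12J^{-1}\otimes J'^{-1}$, where $J,J'\succ0$. Then for all $S,S'\succeq0$,*

$$\mathbb E\,\mathcal I_Y(J^{-1},S')\le2\operatorname{tr}(J'S')\,\mathbb E\|f(Y)\|^2,\qquad\mathbb E\,\mathcal I_Y(S,J'^{-1})\le2\operatorname{tr}(JS)\,\mathbb E\|f(Y)\|^2.$$

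*Proof* We prove the first inequality; the second is obtained by exchanging rows and columns in the argument. By linearity, we may take $S'=vv^\top$ with $\langle v,J'v\rangle=1$. Then $J'^{-1}\succeq vv^\top$. So $Y$ has the law of $Y_0+\zeta v^\top$, where $Y_0$ is Gaussian and $\zeta\sim\mathcal N(0,\frac12J^{-1})$ is independent of it.

Every minor of $Y_0+\zeta v^\top$ is affine in $\zeta$. Hence $f(Y)=f(Y_0)+M\zeta$ for a matrix $M$ depending only on $Y_0$ and $v$, and $f'(Y)[uv^\top]=Mu$ for all $u$. It follows that

$$\mathcal I_Y(J^{-1},vv^\top)=\operatorname{tr}(MJ^{-1}M^\top)=2\,\mathbb E_\zeta\|M\zeta\|^2\le2\,\mathbb E_\zeta\|f(Y)\|^2.$$

Now average over $Y_0$. $\square$

To apply this lemma, we summarize the $n$ explored subspaces by a single matrix. The construction is given in the appendix.

**Lemma 4.2** *To each tuple $(P_1,\dots,P_n)$ of orthogonal projections one can assign, measurably, a matrix $J\succeq I$ with the following properties.*

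*(i) If all $P_i=0$, then $J=I$. Enlarging the ranges of the $P_i$ can only increase $J$.*

*(ii) $\log\det J\le\frac{8\log(1/\delta)}n\sum_i\operatorname{rank}P_i$.*

*(iii) If a unit vector $x$ lies in the range of every $P_i$, then $\langle x,J^{-1}x\rangle\le2\delta$.*

*(iv) If $J'$ is assigned to a second tuple $(P_1',\dots,P_n')$, possibly in another dimension, then*

$$\delta I+\frac{1-\delta}n\sum_{i=1}^n(I-P_i)\otimes(I-P_i')\succeq\frac12J^{-1}\otimes J'^{-1}.$$

*Proof of Proposition 4.1* Append the queries $(i,\hat x,0)$ for $i=1,\dots,n$, so that there are $N=T+n$ queries. Let $\mathcal H_t$ be generated by the first $t$ answers. Let $P_{t,i}$ and $P_{t,i}'$ be the projections onto the spans of the vectors $y$ and $x$, respectively, sent to component $i$ in the first $t$ queries. Let $J_t,J_t'$ be the corresponding matrices from Lemma 4.2. Since $\mathcal H_t$ determines the next query, it also determines $J_{t+1}$ and $J_{t+1}'$.

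Given the past, each answer is a fixed linear function of the matrices. By induction on $t$, under $\mathbb P$ and given $\mathcal H_t$, the matrices $G_i$ are independent and Gaussian. The covariance of $G_0$ is $I$, and that of $G_i$ for $i\ge1$ is $(I-P_{t,i})\otimes(I-P_{t,i}')$. By Lemma 4.2(iv), we may apply Lemma 4.1 to the conditional law of $X$, with $J_t$ and $J_t'$.

Write $\mathcal I_t=\mathcal I_X(J_t^{-1},J_t'^{-1})$. Bilinearity and Lemma 4.2(i) give

$$\mathcal I_t-\mathcal I_{t+1}\le\mathcal I_X(J_t^{-1}-J_{t+1}^{-1},J_t'^{-1})+\mathcal I_X(J_t^{-1},J_t'^{-1}-J_{t+1}'^{-1}).$$

From $1-x\le-\log x$ we get $\operatorname{tr}(I-J_tJ_{t+1}^{-1})\le\log\det J_{t+1}-\log\det J_t$, and likewise for $J'$. With $\Gamma_t=\log\det J_t+\log\det J_t'$, Lemma 4.1 therefore yields

$$\mathbb E[\mathcal I_t-\mathcal I_{t+1}]\le2\,\mathbb E\big[(\Gamma_{t+1}-\Gamma_t)\|f(X)\|^2\big].$$

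Summing over $t$ and using Lemma 4.2(ii),

$$\mathbb E[\mathcal I_0-\mathcal I_N]\le32\log(1/\delta)\,\frac Nn\,\mathbb E\|f(X)\|^2. \tag{12}$$

We next bound the left-hand side from below. Differentiating $Xf(X)=0$ gives $Xf'(X)[uv^\top]=-\langle v,f(X)\rangle u$. Hence $\|f'(X)[uv^\top]\|\ge|\langle v,f(X)\rangle|\,\|X^+u\|$, and so

$$\mathcal I_0-\mathcal I_N\ge\mathcal I_X(I,I-J_N'^{-1})\ge\|X^+\|_F^2\,\|f(X)\|^2\big(1-\langle\nu,J_N'^{-1}\nu\rangle\big).$$

Let $\mathcal A$ be the event $\langle\hat x,\nu\rangle^2\ge\frac34$. On $\mathcal A$, split $\nu$ into its parts parallel and orthogonal to $\hat x$. By Lemma 4.2(iii) and $J_N'\succeq I$,

$$\langle\nu,J_N'^{-1}\nu\rangle\le\big(\sqrt{2\delta}+\tfrac12\big)^2\le\tfrac12.$$

Thus (12) implies

$$\mathbb E_{\mathbb Q}\big[\|X^+\|_F^2\mathbf 1_{\mathcal A}\big]\le64\log(1/\delta)\,\frac Nn. \tag{13}$$

Finally, $\|X^+\|_F^2=\sum_{j=1}^m\rho_j^{-2}$, where $\rho_j$ is the distance from row $j$ of $X$ to the span of the other rows. Under $\mathbb P$, the variable $\rho_j^2$ is chi-squared with two degrees of freedom and is independent of those rows. Moreover, $\det(XX^\top)$ equals $\rho_j^2$ times their Gram determinant. Under $\mathbb Q$, the variable $\rho_j^2$ is therefore chi-squared with four degrees of freedom. Its mean is $4$ and the mean of its reciprocal is $\frac12$. Since $\|X^+\|_F^{-2}\le m^{-2}\sum_j\rho_j^2$, we obtain

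$$\mathbb E_{\mathbb Q}\|X^+\|_F^2=\frac m2,\qquad\mathbb E_{\mathbb Q}\|X^+\|_F^{-2}\le\frac4m. \tag{14}$$

The proposition follows from (13), (14) and the Cauchy–Schwarz inequality. $\square$

### 4.2 From kernels to games

*Proof of Theorem 4.1* By scaling, assume $L=1$. Let $n_0(\epsilon)=\lfloor c_1\epsilon^{-2}\Lambda^{-4}\rfloor$ for a small absolute constant $c_1$. First suppose that $n\le n_0(\epsilon)$. Set

$$c_0=\frac1{20},\quad\theta=4\sqrt\Lambda,\quad\delta=n\epsilon^2,\quad m=\Big\lfloor\Big(\frac{c_0^3}{40\,\theta\sqrt n\,\epsilon}\Big)^{2/3}\Big\rfloor,\quad\gamma=\frac{10m\epsilon}{c_0}.$$

If $c_1$ and $\epsilon_0$ are small enough, then $\delta\le\frac1{100}$, $m\ge3000\Lambda$ and $2m+2\le\epsilon^{-2/3}$. The definition of $m$ also gives

$$\theta\gamma\sqrt{nm}\le c_0^2/4, \tag{15}$$

and in particular $\gamma\le1$.

*The game.* The minimizing player chooses $(x_+,x_-)\in\Delta_{2m+2}$, so that $x=x_+-x_-$ ranges over the unit $\ell_1$ ball of $\mathbb R^{m+1}$. The $2m$ rows of $B_i$ are the linear forms

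$$\frac12\Big(\pm\frac{(G_ix)^j}\theta-\gamma x^1\Big),\qquad j=1,\dots,m.$$

One evaluation of this component can be answered with one query to $G_i$. In the averaged game, the minimizing player has the objective

$$\varphi(x)=\frac12\Big(\frac{\|Gx\|_\infty}{\theta\sqrt n}-\gamma x^1\Big).$$

*A likely event.* Let $\mathcal G$ be the event that all entries of $G_0,\dots,G_n$ are at most $\theta$ in absolute value and that

$$\frac{c_0}{\sqrt m}\le\nu^1\le\frac1{c_0\sqrt m},\qquad\|X^+\|_F\le\frac{\sqrt m}{c_0},\qquad\|\text{first row of }X^+\|\le\frac1{c_0}. \tag{16}$$

We claim that $\mathbb Q(\mathcal G)\ge0.9$.

Under $\mathbb P$, the variable $\det(XX^\top)$ is a product of independent chi-squared variables with $2,\dots,m+1$ degrees of freedom. Hence $\mathbb E(d\mathbb Q/d\mathbb P)^2=(m+2)(m+3)/6\le m^2$. By the Cauchy–Schwarz inequality and the Gaussian tail bound, some entry exceeds $\theta$ in absolute value with $\mathbb Q$-probability at most

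$$m\big(6nm^2e^{-\theta^2/2}\big)^{1/2}\le3\epsilon^{5/3}\le0.02.$$

Under $\mathbb Q$, the law of $X$ is invariant under right multiplication by orthogonal matrices. Thus $\nu$ is uniform on the sphere up to sign, which gives $\mathbb Q(\nu^1<c_0/\sqrt m)\le c_0$ and $\mathbb E_{\mathbb Q}(\nu^1)^2\le1/m$. By the same invariance and (14), the first row of $X^+$ has expected squared norm at most $\frac12$. By Markov's inequality, the three upper bounds in (16) fail with total probability at most $2c_0^2$. This proves the claim.

*Solutions locate the kernel.* On $\mathcal G$, all entries of the $B_i$ lie in $[-1,1]$, and $\|G_0x\|_\infty\le\theta$ whenever $\|x\|_1\le1$. The point $x_*=\nu/\sqrt{m+1}$ is feasible and has $x_*^1\ge c_0/(2m)$, so $\gamma x_*^1\ge5\epsilon$. Since $Xx_*=0$,

$$\|Gx_*\|_\infty\le\theta\sqrt{\delta/(1-\delta)}\le2\theta\sqrt n\,\epsilon.$$

It follows that $2\varphi(x_*)\le-3\epsilon$. If the returned pair has duality gap at most $\epsilon$, its vector $x$ satisfies $2\varphi(x)\le-\epsilon$. Equivalently,

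$$\|Gx\|_\infty+\theta\sqrt\delta\le\theta\gamma\sqrt n\,x^1.$$

The left-hand side is positive and bounds $\|Xx\|_\infty$. Thus $x^1>0$, and (15) gives $\|Xx\|\le c_0^2x^1/4$.

Write $x=\alpha\nu+q$, where $q=X^+Xx$ is orthogonal to $\nu$. By (16),

$$|q^1|\le\frac{x^1}2,\qquad\|q\|\le\frac{c_0\sqrt m}4\,x^1,\qquad\alpha=\frac{x^1-q^1}{\nu^1}\ge\frac{c_0\sqrt m}2\,x^1.$$

Hence $\|q\|\le\alpha/2$, and $\hat x=x/\|x\|$ satisfies $\langle\hat x,\nu\rangle^2\ge\frac45$.

*Conclusion.* Run the algorithm on an instance drawn from $\mathbb Q$, stopping it after $T$ evaluations even if the instance is not admissible. Let $\hat x$ be a fixed unit vector if no nonzero $x$ is returned. For some value of the random seed, the event in Proposition 4.1 has probability at least $0.9\cdot\frac23=0.6$. Since $\log(1/\delta)\le2\Lambda$, the proposition gives $1+T/n\ge m/(1500\Lambda)$. As $m\ge3000\Lambda$,

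$$T\ge\frac{nm}{3000\Lambda}\ge c\,\frac{(n/\epsilon)^{2/3}}{\Lambda^{4/3}}.$$

Now suppose that $n>n_0(\epsilon)$, and put $n'=n_0(2\epsilon)$. For small $\epsilon_0$ we have $1\le n'\le n$. Given a game with $n'$ components, repeat each one $\lfloor n/n'\rfloor$ times and fill the remaining places with zero matrices. This multiplies the average by a factor in $[\frac12,1]$. The algorithm therefore solves games with $n'$ components to accuracy $2\epsilon$. The first case gives $T\ge c\,\epsilon^{-2}\Lambda^{-4}$ after decreasing $c$. $\square$

## 5 Extensions

We give two extensions, both proved in Sect. 7.3.

### 5.1 Components of different sizes

When bounds on the individual components are known, the sampling rate can depend on $i$.

**Theorem 5.1** *Let Assumption 1(a), (b) hold, and suppose that $|(A_i)_{jl}|\le L_i$ with $L_i>0$. Put*

$$L=\frac1n\sum_iL_i,\qquad L_{1/2}=\Big(\frac1n\sum_i\sqrt{L_i}\Big)^2,\qquad\lambda_i=\lambda\,\frac{L_i^{3/4}L_{1/2}^{1/4}}L.$$

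*Use $\lambda_i$ in place of $\lambda$ in step 6. Then, for $0<\epsilon\le L$, Algorithm 1 finds a point with gap at most $\epsilon$ with probability at least $4/5$, using $O\big(n+(nL_{1/2}/\epsilon)^{2/3}\log^4(dL/\epsilon)\big)$ evaluations.*

The constant $L_{1/2}$ never exceeds the mean $L$, and it can be smaller by a factor close to $n$.

### 5.2 Games between a ball and a simplex

The second standard class of matrix games includes the maximum margin problem of linear classification.

**Theorem 5.2** *In (2), let $x$ range over the Euclidean unit ball of $\mathbb R^{d_1}$, let $d_2\ge2$, and suppose that every row of every $B_i$ has Euclidean norm at most $L$. Then the upper bound of Corollary 3.1 holds with $d=d_2$, and the lower bound of Theorem 4.1 holds for this class.*

## 6 Conclusion

Variance reduction can do polynomially more for finite-sum matrix games than the bound $n+\sqrt nL/\epsilon$ suggests. The optimal number of evaluations is (3). It is attained by predicting each component from its history, and no randomized algorithm improves on it by more than logarithmic factors.

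The method relies on linearity, stores all its evaluations, and solves least squares problems at every iteration. We have not optimized its constants or tested it numerically. It remains open whether (3) can be attained while storing only a few vectors per component, and what the exact logarithmic factors are.

## 7 Appendix

### 7.1 Proofs for Sect. 3

*Proof of Lemma 3.1* Put $Q_s=2^{-s}\sum_{t=a+2^s}^b(f_t-f_{t-2^s})^2$. Consider a window of $2^h$ consecutive indices and its shift by $2^s$, where $s\le h$ and both windows lie in $[a,b]$. By Jensen's inequality, the means of $f$ over the two windows differ by at most $\sqrt{2^{s-h}Q_s}\le\sqrt{Q_s}$. In particular, doubling a window of length $2^s$ to either side, within $[a,b]$, changes its mean by at most $\frac12\sqrt{Q_s}$.

Let $h\le\ell$ be the largest integer with $2^h\le b-a+1$. Double the window $\{a\}$ to the right until it has length $2^h$. Likewise, double $\{b\}$ to the left. The resulting windows differ by a shift smaller than $2^h$, which is a sum of distinct powers $2^s$ with $s<h$. Performing these shifts one at a time, we find

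$$|f_b-f_a|\le\Big(\frac12+\frac12+1\Big)\sum_{s<h}\sqrt{Q_s}.$$

The Cauchy–Schwarz inequality completes the proof. $\square$

### 7.2 Proofs for Sect. 4

We use the parallel sum of matrices [4]. The fixed point below resembles Tyler's estimator of scatter [16].

*Proof of Lemma 4.2* For $J\succ0$ and $C\succeq0$, let $J:C=J-J(J+C)^{-1}J$. Minimizing a quadratic shows that

$$\langle x,(J:C)x\rangle=\min_y\big\{\langle x-y,J(x-y)\rangle+\langle y,Cy\rangle\big\}.$$

Hence $J:C$ is nondecreasing in both arguments, and $0\preceq J:C\preceq C$. Put $C_i=P_i/\delta$ and iterate the map

$$J\mapsto I+\frac4n\sum_{i=1}^nJ:C_i,$$

starting from $I$. The iterates increase and are bounded by $(1+4/\delta)I$. Let $J$ be their limit. It is a fixed point of the map and a measurable function of the $P_i$. Each iterate is nondecreasing in the $P_i$, which proves (i).

Define

$$R_i=J^{-1/2}(J:C_i)J^{-1/2}=I-J^{1/2}(J+C_i)^{-1}J^{1/2}.$$

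Then $0\preceq R_i\preceq I$ and $\operatorname{rank}R_i\le\operatorname{rank}P_i$. The fixed point equation becomes

$$\frac1n\sum_iR_i=\frac14(I-J^{-1})\preceq\frac14I. \tag{17}$$

In particular, $\operatorname{tr}(I-J^{-1})\le\frac4n\sum_i\operatorname{rank}P_i$. Every eigenvalue $\mu$ of $J$ lies in $[1,1+4/\delta]$. Using $\log\mu\le\mu-1$ and $\delta\le\frac1{100}$,

$$\log\mu\le(1+\log\mu)(1-\mu^{-1})\le2\log(1/\delta)\,(1-\mu^{-1}).$$

Summing over the eigenvalues proves (ii).

Since $J\succeq I$, we have

$$(I+C_i)^{-1}\succeq(J+C_i)^{-1}=J^{-1/2}(I-R_i)J^{-1/2}. \tag{18}$$

By (17), averaging gives $\frac1n\sum_i(I+C_i)^{-1}\succeq\frac34J^{-1}$. If $x$ lies in the range of every $P_i$, then $(I+C_i)^{-1}x=\frac\delta{1+\delta}x$. This proves (iii).

For (iv), comparison on the common eigenspaces shows that

$$\delta I+(1-\delta)(I-P_i)\otimes(I-P_i')\succeq(I+C_i)^{-1}\otimes(I+C_i')^{-1}.$$

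Apply (18) to both factors and average over $i$. Since $R_i\otimes R_i'\succeq0$, inequality (17) gives

$$\frac1n\sum_i(I-R_i)\otimes(I-R_i')\succeq I-\frac1n\sum_i\big(R_i\otimes I+I\otimes R_i'\big)\succeq\frac12I.$$

Multiplying on both sides by $J^{-1/2}\otimes J'^{-1/2}$ proves (iv). $\square$

### 7.3 Proofs for Sect. 5

*Proof of Theorem 5.1* Assumption 1(c) was used only for $\|F(z)\|_\infty\le L\|z\|_1$, which still holds, and for (10). Multiply $x_{k,i}^j$ by $\lambda/\lambda_i$. Then (9) remains true. So does (10), because $\sum_i(\lambda/\lambda_i)^2L_i^2=nL^2$. The bounds on the gap and on $E_K$ are therefore unchanged.

In the count of evaluations, use the threshold $\ell(K\lambda_i)^{-1/3}$ for component $i$. The total becomes

$$n+74\,\ell\sum_i(K\lambda_i)^{2/3}=n+74\,n\ell\,(K\lambda L_{1/2}/L)^{2/3}.$$

Choose $K$ and $\ell$ as in Corollary 3.1. $\square$

*Proof of Theorem 5.2* Write $z=\frac12(x,y)=(z^0,z^1,\dots,z^d)$, and treat $z^0=x/2$ as a single coordinate whose absolute value is its Euclidean norm. Read $\|\cdot\|_1$, $\|\cdot\|_\infty$ and the weighted norms accordingly. Give this coordinate the constant weight $\frac12$, both in $w_k$ and in $\|\cdot\|_z$. Let $g$ be the indicator function of the strategy set, start from $z_0=(0,\frac1{2d},\dots,\frac1{2d})$, and use

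$$D(z,u)=\|z^0-u^0\|^2+\sum_{j\ge1}z^j\log\frac{z^j}{u^j},$$

$$H(z,u)^2=\|z^0-u^0\|^2+\sum_{j\ge1}\big(\sqrt{z^j}-\sqrt{u^j}\big)^2.$$

The weights in $\|\cdot\|_z$ sum to one and dominate the absolute values of the coordinates of $z$. Therefore (4), (5) and $\langle v,z\rangle^2\le\|v\|_z^2$ hold as before. We also have $H^2\le D$ and $D(u,z_0)\le\frac14+\frac12\log d\le\ell$. Each block $(A_i)_{jl}$ has Frobenius norm at most $L$, so $\|F(z)\|_\infty\le L\|z\|_1$. Lemmas 3.2–3.4 thus hold with the same proofs, where Lemma 3.1 is also applied to each scalar entry of $z^0$.

Summing Lemma 3.3 over the scalar rows in block $0$ gives (10) for $j=0$, so (11) is unchanged. The exponential supermartingale is used only for $j\ge1$. For $j=0$, (9) and (10) give $\mathbb E\|\sum_k\chi_kv_k^0\|^2\le\sigma^2$. By Doob's inequality, this coordinate violates the first condition in (6) with probability at most $32^2\sigma^2<0.01$. Hence $\Omega$ has probability at least $0.9$, which is all that the rest of the proof of Theorem 3.1 requires.

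For the lower bound, use the game of Sect. 4.2 with $x=x'/\sqrt{m+1}$ and $\|x'\|\le1$. On $\mathcal G$, its rows, viewed as linear forms in $x'$, have Euclidean norm at most one. That proof used only two properties of the strategy set: it lies in the unit $\ell_1$ ball, and it contains $\nu/\sqrt{m+1}$. Both still hold. $\square$
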